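\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\NC}{\operatorname{NC}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\Fn}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\Fnc}{F_{\rm NC}}
\newcommand{\Fpop}{F_{\rm pop}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Neural Collapse is All or Nothing:\\ Sharp Thresholds in Deep Regularized ResNets and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

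\begin{document}
\maketitle

\begin{abstract}
Neural collapse is known to be globally optimal in regularized ResNets and transformers when the training set is fixed and the depth tends to infinity. That limit cannot tell true labels from noise and says nothing about unseen data. We let the sample size $N$ grow with the network and determine when collapse is optimal. For overparameterized pre-LayerNorm networks with $L$ two-layer blocks and high-dimensional inputs, we prove that the smallest weight penalty that collapses noisy labels is $(1+o(1))\sqrt\eps\,L(N^{1/(2L)}-1)$, where $\eps$ is the LayerNorm stabilizer. This cost depends neither on the width, nor on the number of classes, nor on the data distribution. It causes a discontinuous transition at an explicit value of the weight decay. Below this value, all global optima collapse the training set. Above it, they solve a population version of the unconstrained features model, and then collapse fails if the labels are noisy and extends to the test distribution if they are not. For ResNets with one-layer blocks, fixed width and constant weight decay, the two regimes are separated by depth $N^{2/3}$.
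\end{abstract}

\section{Introduction}

Papyan, Han and Donoho \cite{papyan} observed that well-trained classifiers arrange their last-layer features in a rigid pattern. The training samples of each class merge into one point, these points form a regular simplex, and the rows of the classifier point towards them. They called this pattern neural collapse (NC).

The standard explanation is the unconstrained features model (UFM) \cite{mixon,fang}, in which the feature of each training sample is a free variable. Collapse minimizes the UFM objective. But the UFM contains no inputs, so it predicts collapse for random labels just as it does for true ones, and it makes no prediction about new data. This leaves two basic questions. When does an actual network behave like the UFM? And when it collapses the training set, has it learned the classes or memorized them? Experiments indicate that the second question has no uniform answer \cite{hui}.

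S\'uken\'ik, Lampert and Mondelli \cite{slm} made progress on the first question. They proved that, on a fixed training set, the global optima of regularized ResNets and transformers approach those of the UFM as the depth grows. For the two-layer blocks used in practice, their theorem needs the weight decay to vanish with the depth, and they pose the tradeoff between representation cost and fit as an open problem. Their construction moves one sample at a time, and the resulting bound on the cost is at least linear in the sample size $N$.

We show that the true cost is logarithmic in $N$, find its leading constant, and deduce the structure of the global optima. Our contributions are the following.

\begin{itemize}[leftmargin=14pt]
\item For pre-LayerNorm ResNets and transformers with $L$ two-layer blocks, collapsing $N$ noisy labels costs $(1+o(1))\sqrt\eps\,L(N^{1/(2L)}-1)$. For $L\gg\log N$ this is $(\frac12+o(1))\sqrt\eps\log N$.
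\item Let $\tau$ be the limit of this cost times the weight decay, and let $\Delta$ be the gap between the optimal values of the UFM and of its population version. If $\tau<\Delta$, all global optima collapse the training set. If $\tau>\Delta$, their logits converge to a fixed function of the class posterior, on both training and test data. In the latter case, noisy labels rule out collapse, while deterministic labels give collapse of the whole distribution (Theorem~\ref{thm:main}).
\item The proof rests on two non-asymptotic results that match in the exponent. A network can collapse any well-separated dataset by amplifying one direction by about $\sqrt N$ (Theorem~\ref{thm:upper}). Networks of moderate weight norm that amplify polynomially less must generalize, whatever their depth and width (Theorem~\ref{thm:gen}).
\item For ResNets with one-layer blocks, fixed width and constant weight decay, the optima collapse the training set if $L\gg N^{2/3}$ and solve the population model if $1\ll L\ll N^{2/3}$ (Theorem~\ref{thm:single}).
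\end{itemize}

The second point is the main message. One might expect a regularized network to memorize a fraction of the noisy labels that varies continuously with the weight decay. At the global optimum this does not happen: to leading order, any non-vanishing amount of memorization costs as much as complete collapse. End-to-end training therefore reduces to one of two unconstrained models, and a single number decides which.

\section{Related work}

\textbf{Unconstrained features.} The UFM goes back to \cite{mixon,fang}. Its minimizers are collapsed for cross entropy (CE) \cite{fang,zhu} and for mean squared error (MSE) \cite{zhou}. Versions with soft labels describe next-token prediction \cite{zhao}, and our population model is of this type.

\textbf{End-to-end collapse and generalization.} Collapse has been established for wide networks with linear heads \cite{jacot}, for shallow ReLU networks under conditions on the data \cite{hong,min}, and, for the within-class variability, in a mean-field regime \cite{wu}. The papers \cite{hong,wu} also study the test error for particular data models. Collapse on unseen data is investigated in \cite{galanti,hui}. The closest work is \cite{slm}. From it we take the problem, the comparison with an unconstrained model, and the device of splitting a one-layer block into many cheaper ones. None of these works locates the boundary of the collapsed regime for deep networks.

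\textbf{Representation cost and memorization.} Boix-Adser\`a \cite{boix} computed the cost of linear ResNets. In particular, he showed that $n$ two-layer blocks amplify a direction by a factor $A$ at cost $n(A^{1/n}-1)$, and he used this between two nonlinear stages. Bubeck et al.\ \cite{belm} identified $\sqrt N$ as the order of the total weight with which shallow networks memorize. Our upper bound combines these two ideas with Barron's Fourier argument \cite{barron}. For one-layer blocks we use bit extraction \cite{bmm}. Without norm constraints, this technique memorizes well-separated data with about $\sqrt N$ parameters \cite{vardi}; see \cite{yang} for tradeoffs between width and depth.

\textbf{Norm-based bounds.} The bound of \cite{bft} multiplies the product of spectral norms by a factor that can grow with the size of the network. Size-independent bounds are available in terms of products of Frobenius norms \cite{grs} and, for ResNets, weighted path norms \cite{emw}; see also \cite{marion}. We need a bound that allows LayerNorm, attention and unbounded biases, and that loses no constant factor in the exponent. Our proof uses short unbiased random descriptions of neurons, an idea of Daniely and Granot \cite{dg}. Random compression under Frobenius and operator norm constraints also appears in the recent preprint \cite{recent}.

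\section{Preliminaries}

\paragraph{Notation.} An input $x=(x_1,\dots,x_T)$ consists of $T$ tokens in the unit ball of $\R^{d_0}$ or of $\ell^2$. For ResNets, $T=1$. The label $y$ is uniform on $\{1,\dots,K\}$, with $K\ge2$. We write $\pi(x)$ for the vector of posterior class probabilities and $e^*=1-\E\max_k\pi_k(x)$ for the Bayes error. The training pairs $(x^i,y^i)_{i\le N}$ are i.i.d., and $\E_N$ is their empirical average. The Euclidean norm is $|\cdot|$, and $\sigma$ is the ReLU. Limits of random quantities are in probability. The constant $C$ may change from line to line. Unless we say otherwise, it depends only on $K,T$ and the fixed parameters $\eps,\gamma,\mu$ introduced below.

\paragraph{ResNets and transformers.} Let $\Pi$ be the orthogonal projection of $\R^d$ onto $\one^\perp$. For a stabilizer $\eps\in(0,1]$, put $\LN(z)=\Pi z/\sqrt{|\Pi z|^2+\eps}$.

\begin{definition}\label{def:arch}
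A network embeds the tokens as $z_t=W_0x_t+b_{0,t}\in\R^d$ and applies $L$ blocks, each with its own $d\times d$ matrices and biases. A block of $L$-RN1 performs the update \eqref{eq:mlp1}, a block of $L$-RN2 performs \eqref{eq:mlp2}, and a block of the transformer $L$-T22 performs \eqref{eq:attn} followed by \eqref{eq:mlp2}:
\begin{align}
z_t&\leftarrow z_t+\sigma(W_1\LN(z_t)+b_1),\label{eq:mlp1}\\
z_t&\leftarrow z_t+W_2\,\sigma(W_1\LN(z_t)+b_1)+b_2,\label{eq:mlp2}\\
z_t&\leftarrow z_t+W_OW_V\sum_{s\le t}\softmax_{s\le t}\big(\gamma\langle W_K\LN(z_s),W_Q\LN(z_t)\rangle\big)\LN(z_s).\label{eq:attn}
\end{align}
Here $\gamma>0$ is the attention scale. The feature is $h(x)=\LN(z_T)$, evaluated after the last block. The logits are $f(x)=Wh(x)$, where $W$ has rows $w_1,\dots,w_K$.
\end{definition}

Let $\ell(f,y)$ be the CE loss or the MSE loss $\frac12|f-e_y|^2$. Let $R(\theta)$ be half the sum of the squared Frobenius norms of all matrices other than $W$. Biases are not penalized. For a fixed $\mu>0$, the training objective is
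\begin{equation}\label{eq:obj}
\cL_N(\theta)=J_N(W,h)+\lambda R(\theta),\qquad J_N(W,h)=\E_N\,\ell(Wh(x),y)+\frac\mu2\Fn W^2 .
\end{equation}
We write $J$ for $J_N$ with $\E$ in place of $\E_N$. A sequence $\theta_N$ is \emph{asymptotically optimal} if $\cL_N(\theta_N)-\inf\cL_N\to0$. This includes every sequence of global optima.

\begin{remark}
Our $\LN$ is the usual layer, without learnable gain, after all hidden vectors are divided by $\sqrt d$. This change of units does not affect the matrices inside the blocks, and $\gamma=1$ corresponds to the $1/d$ scaling of attention. The model differs from the pre-LN model of \cite[Appendix B]{slm} in that $\eps$ is positive, as in implementations, and the embedding is penalized and not normalized. An unpenalized embedding could collapse linearly independent inputs on its own. As in the double-layer theorem of \cite{slm}, the last layer has its own regularization strength.
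\end{remark}

\paragraph{Neural collapse and two unconstrained models.} A \emph{frame} is a family of unit vectors $u_1,\dots,u_K$ whose pairwise inner products equal $-1/(K-1)$ for CE and $0$ for MSE. For $s\ge0$, put
\[
\varphi(s)=\frac{\mu K}2s^2+\begin{cases}\log\big(1+(K-1)e^{-Ks/(K-1)}\big)&\text{for CE},\\[2pt] \frac12\max(1-s,0)^2&\text{for MSE}.\end{cases}
\]
This function is strictly convex and $\varphi'(0)<0$, so it has a unique minimizer $s^*>0$.

\begin{definition}
The distance from collapse on the training set is
\[
\NC_N(W,h)=\min_{\text{frames}}\Big(\E_N|h(x)-u_y|+\max_k|w_k-s^*u_k|\Big).
\]
The distance $\NC$ on the test distribution is defined with $\E$ in place of $\E_N$.
\end{definition}

If this distance tends to zero, then so do the usual metrics NC1, NC2 and NC3.

\begin{definition}
The value of the UFM is $\Fnc=\varphi(s^*)$. The value of the population UFM is $\Fpop=\inf J(W,h)$, where $W\in\R^{K\times K}$ and $h$ ranges over measurable maps from inputs to the unit ball of $\R^K$. The gain from memorization is $\Delta=\Fpop-\Fnc$.
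\end{definition}

Projecting $h$ onto the row space of $W$ shows that $\Fpop$ is the same in every dimension $d\ge K$. In the UFM a feature may depend on the label, whereas in the population UFM it may depend only on the input.

\section{Main results}

\subsection{Analysis of the two unconstrained models}

Let $\Gamma=I-\frac1K\one\one^T$ for CE and $\Gamma=I$ for MSE, so that $\ell(f,y)=\ell(\Gamma f,y)$. The first part of the next lemma is a stable form of the known solution of the UFM. The proof is in Appendix~\ref{app:ufm}.

\begin{lemma}\label{lem:ufm}
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Let $W_n$ be matrices and $(h_n,y_n)$ random pairs, where $h_n$ lies in the unit ball of a space of dimension at least $K$ and the law of $y_n$ tends to the uniform law. Evaluate $J$ and $\NC$ under the law of $(h_n,y_n)$. Then $\liminf J\ge\Fnc$, and $J\to\Fnc$ implies $\NC\to0$.
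\item We have $\Delta\ge0$, with equality if and only if $e^*=0$.
\item There is a bounded function $f^*$, depending on $x$ only through $\pi(x)$, such that $\E|\Gamma Wh-f^*|^2\le C(J(W,h)-\Fpop)$ whenever $|h|\le1$ and $J(W,h)\le\Fpop+1$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:phases}
A sequence of networks is in the \emph{collapsed phase} if $\NC_N\to0$. It is in the \emph{population phase} if the following hold:
\begin{enumerate}[label=(P\arabic*),leftmargin=30pt]
\item $J_N\to\Fpop$, $J\to\Fpop$, and $\E_N|\Gamma f-f^*|+\E|\Gamma f-f^*|\to0$;
\item if $e^*>0$, then $\min_{\text{frames}}\E_N|h(x)-u_y|\ge e^*/(2\sqrt K)-o(1)$;
\item if $e^*=0$, then $\NC_N\to0$ and $\NC\to0$.
\end{enumerate}
\end{definition}

In the population phase, the output on a typical training input is thus asymptotically determined by its posterior, regardless of the label it was given.

Call a sequence of classes $\Theta_N$ of feature maps \emph{uniformly convergent} if
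\[
\sup_{h\in\Theta_N,\ \Fn W\le S}\big|(\E_N-\E)\,\psi(Wh(x),x,y)\big|\to0
\]
for every $S$ and every measurable $\psi$ with values in $[0,1]$ that is $1$-Lipschitz in its first argument. By rescaling, the same then holds for any $\psi$ that is bounded and Lipschitz on $\{|f|\le S\}$.

\begin{lemma}\label{lem:uc}
Let $\Theta_N$ be uniformly convergent. Then (P2) and $J_N\ge\Fpop-o(1)$ hold uniformly over $h\in\Theta_N$ and all $W$. Every sequence with $h\in\Theta_N$ and $J_N\le\Fpop+o(1)$ is in the population phase.
\end{lemma}

\begin{proof}
If $J_N\le\Fpop+1$, then $\Fn W\le C$, and so $J_N-J\to0$ uniformly. This gives the lower bound on $J_N$. If $J_N\le\Fpop+o(1)$, it also gives $J\to\Fpop$. Then (P1) follows from Lemma~\ref{lem:ufm}(c) and the choice $\psi=|\Gamma f-f^*(x)|$, and (P3) follows from Lemma~\ref{lem:ufm}(a,b).

For (P2), take any frame and let $W'$ have rows $u_k$, so that $\Fn{W'}=\sqrt K$. The vectors $g_k=W'u_k$ do not depend on the frame and are at least $\sqrt2$ apart. Put $\psi(f,y)=\min(1,|f-g_y|)$. The classifier that picks the $g_k$ nearest to $W'h(x)$ errs only if $\psi\ge\frac12$. Hence $\E\psi(W'h,y)\ge e^*/2$. On the other hand, $\E_N\psi(W'h,y)\le\sqrt K\,\E_N|h-u_y|$.
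\end{proof}

\subsection{Double-layer architectures have a sharp threshold in the weight decay}

We model high-dimensional inputs, such as images at increasing resolution, by a fixed distribution on $\ell^2$.

\begin{assumption}\label{ass:data}
The tokens lie in the unit ball of $\ell^2$ and, for every $m$, the first $m$ coordinates of $x_T$ have a bounded density. The network reads the first $d_0$ coordinates of each token, where $d_0\le\infty$ and $d_0\to\infty$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:size}
As $N\to\infty$, we have $d\to\infty$, and for some $c_0>0$ we have $L\ge c_0\log N$ and $Ld\ge N^{1+c_0}$. For transformers, in addition, $L/\log N\to\infty$ and $2\gamma\sqrt\eps\le1$.
\end{assumption}

There is no upper bound on the depth or the width, and no regularity assumption on $\pi$. Define
\[
\rho(N,L)=L\big(N^{1/(2L)}-1\big).
\]

\begin{theorem}\label{thm:main}
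Let the architecture be $L$-RN2 or $L$-T22, and let Assumptions~\ref{ass:data} and~\ref{ass:size} hold. Suppose that $\lambda\to0$ and $\lambda\sqrt\eps\,\rho(N,L)\to\tau\in[0,\infty]$. Then
\[
\inf_\theta\cL_N(\theta)\to\min\{\Fnc+\tau,\ \Fpop\}.
\]
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item If $\tau<\Delta$ or $\tau=0$, every asymptotically optimal sequence is in the collapsed phase.
\item If $\tau>\Delta$, every asymptotically optimal sequence is in the population phase.
\item For every fixed $0<\eta<e^*/(2\sqrt K)$,
\[
\inf\{R(\theta):\NC_N\le\eta\}=(1+o(1))\sqrt\eps\,\rho(N,L).
\]
\end{enumerate}
\end{theorem}

The theorem follows from two non-asymptotic results. The first holds for arbitrary labels.

\begin{theorem}\label{thm:upper}
There are constants $C_1,C$, depending only on $K$, such that the following holds. Let $N\ge3$. Suppose that a matrix $U$ with $m$ rows and $\Fn U\le1$ satisfies $|Ux_T^i-Ux_T^j|\ge\delta$ for all $i\ne j$, where $\delta\in(0,1]$. Put $A=C_1m\delta^{-2}\sqrt N\log N$. Let $n\ge1$ be an integer and $\eta\in(0,1)$, and assume
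\[
d\ge m+2K+3,\qquad L\ge n+C\Big(\frac{A^2\log A}{d}+\log\log A+\frac1\eta\Big).
\]
Then some $L$-RN2, and some $L$-T22, satisfies $|h(x^i)-u_{y^i}|\le\eta$ for a frame $(u_k)$ and all $i$, with
\[
R(\theta)\le\sqrt\eps\,\Big(n(A^{1/n}-1)+C\log\log A+C/\eta\Big).
\]
\end{theorem}

For the second result, assign to each sub-block \eqref{eq:mlp2} or \eqref{eq:attn}, respectively, the number
\begin{equation}\label{eq:cl}
c_l=\frac{\op{W_2}\op{W_1}}{\sqrt\eps}\qquad\text{or}\qquad c_l=\frac{\op{W_OW_V}}{\sqrt\eps}\big(1+2\gamma\op{W_K^TW_Q}\big).
\end{equation}
We call $\Lambda(\theta)=\prod_l(1+c_l)$ the \emph{amplification} of the network.

\begin{theorem}\label{thm:gen}
There is an absolute constant $q$ such that the following holds for $L$-RN2 and $L$-T22, for all $L,d,d_0$ and every data distribution. Let $S,\Lambda\ge1$, and let $\psi$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument. Then
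\[
\E\sup_\theta\big|(\E_N-\E)\,\psi(f(x),x,y)\big|\le C\,S^{q}\Big(\frac{\Lambda^2}N\Big)^{1/q},
\]
where the supremum is over all $\theta$ with $R(\theta)\le S$, $\Fn W\le S$ and $\Lambda(\theta)\le\Lambda$.
\end{theorem}

\noindent\textit{Proof sketch.} At constant cost, many weak neurons can write all $N$ labels into one coordinate of the residual stream, with amplitude about $N^{-1/2}$. We amplify this coordinate at cost $n(A^{1/n}-1)$, and only then spread the classes over a frame. This order is why $K$ does not enter the leading term. It gives Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:gen}, we keep about $M$ randomly chosen neurons. The errors form a martingale of size about $M^{-1/2}$, which the network amplifies by at most $\Lambda$, so $M\approx\Lambda^2$ suffices. Describing the weights of these neurons would cost a factor $d$. We describe instead their values on the sample, given the values of the earlier neurons. A theorem of Talagrand provides an unbiased description whose length does not depend on $d$ or $N$.

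Finally, by the inequality of arithmetic and geometric means, a penalty below $(1-\zeta)\sqrt\eps\rho(N,L)$ forces $\Lambda^2\le N^{1-\zeta'}$ for some $\zeta'>0$. So a network either generalizes, and cannot beat $\Fpop$, or pays almost the full price of collapse. The complete arguments are in Appendices~\ref{app:upper}--\ref{app:main}.

\medskip
We add some remarks on these results.

\textbf{Constant regularization.} For $L\gg\log N$ and noisy labels, the transition takes place at
\[
\log N=(2+o(1))\frac{\Delta}{\lambda\sqrt\eps}.
\]
A small weight decay therefore permits collapse up to exponentially large sample sizes. Theorems~\ref{thm:upper} and~\ref{thm:gen} also apply when $\lambda$ is fixed. If $\lambda\sqrt\eps<1$ and $L$ is large enough, the first gives
\[
\inf\cL_N\le\Fnc+\lambda\sqrt\eps\,(\log A+C\log\log A)+C(\lambda\sqrt\eps)^{1/2}.
\]
Conversely, all networks whose objective is at most that of the zero network have $R\le C/\lambda$, so they form a uniformly convergent class. If $e^*>0$ and $N\to\infty$, then none of them is collapsed, however deep or wide it is and however it was trained.

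\textbf{The role of depth.} The function $\rho(N,L)$ decreases in $L$ to $\frac12\log N$. For ResNets with $L\sim a\log N$, it is asymptotic to $a(e^{1/(2a)}-1)\log N$. Depth thus enlarges the collapsed phase, and this benefit saturates once $L\gg\log N$. Width beyond Assumption~\ref{ass:size} has no effect on the threshold.

\textbf{Finite input dimension.} The proof of (ii) uses neither the density assumption nor the lower bound on $Ld$, so (ii) holds for finite-dimensional and discrete data too. If the tokens lie in $\R^m$, $x_T$ has a bounded density, $L\gg\log N$ and $c_0>12/m$, then the proof of (iii) determines the cost of collapse up to a factor $1+12/m$.

\subsection{Single-layer ResNets collapse at depth $N^{2/3}$}

With one linear layer per block, collapse is optimal at constant weight decay once the network is deep enough \cite{slm}. The next theorem says how deep.

\begin{theorem}\label{thm:single}
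Let the architecture be $L$-RN1, with $\lambda>0$, $d_0<\infty$ and $d\ge d_0+K+6$ fixed. Assume that the first coordinate of $x$ has a bounded density, and let $N,L\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item If $L/N^{2/3}\to\infty$, every asymptotically optimal sequence is in the collapsed phase.
\item If $L/N^{2/3}\to0$, every asymptotically optimal sequence is in the population phase.
\end{enumerate}
\end{theorem}

The exponent has a simple source. A bounded penalty allows the norms of the $L$ blocks to sum to order $\sqrt L$, so the network amplifies by at most $e^{O(\sqrt L)}$. Only $O(\sqrt L)$ bits of each of its $O(L)$ parameters can affect the output, and it stores $O(L^{3/2})$ labels. In Appendix~\ref{app:single} we attain this order by carrying out bit extraction with maps close to the identity. In particular, collapse becomes optimal with far fewer parameters than samples.

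\section{Conclusion}

We have determined when the UFM describes the global optima of deep regularized ResNets and transformers, and what replaces it otherwise. With two-layer blocks, memorization has a price of $\lambda\sqrt\eps\,L(N^{1/(2L)}-1)$ and brings a gain of $\Delta$. When the gain exceeds the price, the optimum collapses the training set, noise included. When the price exceeds the gain, the optimum generalizes, and it is collapsed exactly when the labels are a function of the input.

Several questions remain. The thresholds concern global optima, and gradient descent may have different ones. We do not determine the test error in the collapsed phase, or the lower-order terms, which may matter at practical sample sizes. Our proofs also do not cover post-LN blocks, learnable LayerNorm gains, or a last-layer penalty that vanishes with $\lambda$.

\appendix
\section{Deferred proofs}

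We apply deterministic statements about sequences, such as Lemma~\ref{lem:ufm}(a), to limits in probability by passing to almost surely convergent subsequences.

\subsection{Proof of Lemma~\ref{lem:ufm}}\label{app:ufm}

(a) First let $y$ be uniform and $|h|\le1$. For CE, let $\tilde w_k$ be the rows of $\Gamma W$. Jensen's inequality gives
\[
\ell(Wh,k)\ge\log\Big(1+(K-1)\exp\big(-\tfrac K{K-1}\langle\tilde w_k,h\rangle\big)\Big),
\]
with equality only if the logits other than the $k$-th are equal. Since $\langle\tilde w_k,h\rangle\le|\tilde w_k|$ and $\Fn W\ge\Fn{\Gamma W}$, we get $J\ge\frac1K\sum_k\varphi(|\tilde w_k|)\ge\Fnc$. Equality forces $\sum_kw_k=0$, $|w_k|=s^*$ and $h=w_y/s^*$ almost surely. It also forces $\langle w_j,w_k\rangle$ to be the same for all $j\ne k$, so $u_k=w_k/s^*$ is a frame.

For MSE, keeping only the $y$-th coordinate of the residual gives $J\ge\frac1K\sum_k\varphi(|w_k|)\ge\Fnc$. Equality forces $|w_k|=s^*$, $h=w_y/s^*$ and orthogonal rows, so again $u_k=w_k/s^*$ is a frame.

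Now take a sequence along which $J$ is bounded, so that $W_n$ is bounded. Identify a $K$-dimensional subspace containing the rows of $W_n$ with $\R^K$, and let $h_n'$ be the projection of $h_n$ onto it. Every subsequence has a further subsequence along which $W_n\to W$ and $(h_n',y_n)\to(h,y)$ in law. Along it, $J\to J(W,h)\ge\Fnc$. In the case of equality, $\E|h_n-u_{y_n}|^2\le2-2\E\langle h_n',u_{y_n}\rangle\to0$, and so $\NC\to0$.

(b) Part (a) gives $\Delta\ge0$. If $e^*=0$, then $h=u_y$ is a function of $x$, and $w_k=s^*u_k$ attains $\Fnc$. If $\Delta=0$, a minimizing sequence of the population UFM has $\NC\to0$ by (a). The frame vector nearest to $h(x)$ then identifies $y$ with probability tending to one, so $e^*=0$.

(c) Take $(W,h)$ and $(W',h')$ with values $J,J'\le\Fpop+1$. Their logits $f,f'$ are bounded by $C$. The pair $([W,W']/\sqrt2,\,(h,h')/\sqrt2)$ has logits $(f+f')/2$, and its penalty is the average of the two penalties. The loss is strongly convex in $\Gamma f$ on bounded sets, so
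\[
\Fpop\le\tfrac12(J+J')-C^{-1}\E|\Gamma f-\Gamma f'|^2 .
\]
Hence $\Gamma f'$ converges in $L^2$ along any minimizing sequence to one bounded limit $f^*$, and passing to this limit gives the stated inequality. We have $\E\ell(Wh,y)=\E\sum_k\pi_k\ell(Wh,k)$, so by Jensen's inequality replacing $h$ with $\E[h\mid\pi]$ does not increase $J$. Thus $f^*$ is a function of $\pi$. \qed

\subsection{Normalized coordinates and three tools}\label{app:tools}

The network depends on a hidden vector $z$ only through $\Pi z$. From now on we use $\Pi z/\sqrt\eps\in\one^\perp$ as the state and call it $z$ again. The embedding and every residual branch are then multiplied by $\Pi/\sqrt\eps$, and LayerNorm becomes
\[
\nu(z)=z/\sqrt{1+|z|^2}.
\]
The Jacobian of $\nu$ is symmetric with eigenvalues in $[(1+|z|^2)^{-3/2},1]$. In particular $\nu$ is $1$-Lipschitz. Also $|\nu(z)-z|\le|z|^3/2$. The inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$, applied to $a=(1,p+v)$ and $b=(0,v)$, gives
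\begin{equation}\label{eq:far}
\big|\nu(p+v)-v/|v|\big|\le2(1+|p|)/|v|.
\end{equation}

We call the contribution of a block to $R$ its \emph{cost}. By balancing its two matrices, a block \eqref{eq:mlp2} implements the branch $b+\sum_{j\le d}a_j\sigma(\langle w_j,\nu(z)\rangle+b_j)$, with $a_j,b\in\one^\perp$, at cost $\sqrt\eps\sum_j|a_j||w_j|$. Unused sub-blocks are set to zero.

A \emph{register} is a coordinate in a fixed orthonormal basis of $\one^\perp$. We reserve $K+1$ registers for the output. Their span is $V$, and $\Pi_V$ is the projection onto it. Since $\langle e,\nu\rangle=\sigma(\langle e,\nu\rangle+1)-1$ for a unit vector $e$, the branch $\Pi_V\nu(z)$ costs $\sqrt\eps(K+1)$.

\begin{lemma}[Saturation]\label{lem:sat}
Let $a,\eta,\vartheta\in(0,1]$, and let $z=p+v$ with $p\perp V$, $|p|\le1$, $v\in V$ and $|v|\ge a$. After at least $(3\log(1/a)+10/\eta)/\vartheta$ steps $z\leftarrow z+\vartheta\Pi_V\nu(z)$, we have $|\nu(z)-v/|v||\le\eta$.
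\end{lemma}

\begin{proof}
A step preserves $p$ and the direction of $v$. While $|v|\le1$, it multiplies $|v|$ by at least $1+\vartheta/2\ge e^{\vartheta/3}$. Afterwards it increases $|v|$ by at least $\vartheta/2$. So $|v|\ge4/\eta$ at the end, and \eqref{eq:far} applies.
\end{proof}

A \emph{program} is a residual network without normalization. It starts from an affine function of the input and performs updates $z\leftarrow z+F_l(z)$. When there are several tokens, we measure states by the largest norm of a token.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that $F_l$ is $c_l$-Lipschitz, and let $\Lambda\ge\prod_l(1+c_l)$. Let $D\ge1$, $\eta\le\frac14$ and $0<s\le\eta/(D^2\Lambda)$. Multiply the initial state by $s$ and use the branches $sF_l(\nu(z)/s)$, which have the same weights as $F_l$ and rescaled biases. Then apply Lemma~\ref{lem:sat} with $a=s/2$. Consider any input on which the program stays in the ball of radius $D$, and on which the final $V$-component of its last token is within $\eta$ of a unit vector $u$. On this input, the resulting feature satisfies $|h-u|\le5\eta$.
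\end{lemma}

\begin{proof}
Let $e_l$ be the distance between the state of the network and $s$ times the state of the program. Then $e_1=0$ and $e_{l+1}\le(1+c_l)e_l+c_l(sD)^3/2$. Hence $e_l\le\Lambda(sD)^3\le s\eta$. Before saturation, the last token is therefore $p+v$ with $|p|\le sD+s\eta\le1$ and $|v/s-u|\le2\eta$. So $|v|\ge s/2$ and $|v/|v|-u|\le4\eta$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:pop}
For every $\eta\in(0,\frac14]$ there is a fixed $L$-RN2, or $L$-T22 for inputs with several tokens, that reads finitely many coordinates and has $J\le\Fpop+C\eta$. The same function is realized at the same cost for any larger depth and width.
\end{lemma}

\begin{proof}
Choose $(W,h)$ in the population UFM with $J\le\Fpop+\eta$. Append a coordinate to $h$ to make it a unit vector $u(x)\in V$, and append a zero column to $W$. Continuous functions of finitely many coordinates are dense in $L^2$, and one-hidden-layer ReLU networks approximate them uniformly on compact sets \cite{leshno}. So, for some $m$, a one-hidden-layer network of the first $m$ coordinates of the tokens is within $\eta$ of $u(x)$ outside a set of probability $\eta$.

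For $T=1$, the program embeds these coordinates in $m$ registers and adds the neurons of this network to $V$ one at a time. For $T>1$, we first move the coordinates to the last token. The bias $b_{0,t}$ writes the indicators $\one\{t=t'\}$, $t'\le T$, into further registers. For each $t'\le T$ and $j\le m$, one neuron writes
\[
\sigma\big(x_{tj}-1+2\cdot\one\{t=t'\}\big)=(x_{tj}+1)\one\{t=t'\}
\]
into a register indexed by $(t',j)$. An attention layer with $W_K=W_Q=0$ copies $T$ times the averages of these registers into new ones. The last token now holds every $x_{t'j}+1$, and we proceed as before.

The program is finite, so its states are bounded. Lemma~\ref{lem:sim} with $\vartheta=1$ gives a feature within $5\eta$ of $u(x)$ outside a set of probability $\eta$. The loss is bounded and Lipschitz on the range of the logits, which proves the bound on $J$. Extra registers and zero blocks change neither the function nor the cost.
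\end{proof}

Finally, fix a frame $(u_k)$ in $V$ and define the decoder
\begin{equation}\label{eq:G}
G(t)=u_1+2\sum_{k<K}(u_{k+1}-u_k)\big[\sigma(t-k-\tfrac14)-\sigma(t-k-\tfrac34)\big].
\end{equation}
It satisfies $G(t)=u_k$ whenever $|t-k|\le\frac14$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Constants in this proof depend only on $K$. We set all attention layers to zero and follow the last token. Put
\[
B=\frac A{20},\qquad \varrho=\big(10(K+1)(1+\log A)\big)^{-1/2},\qquad\alpha=\frac1{20(K+1)},\qquad a=\frac{\alpha\varrho}B .
\]
The embedding writes $\varrho Ux_T$ into $m$ registers, at cost at most $\eps/2\le\sqrt\eps$. We use one more register, with basis vector $e$ and value $\mathsf s$, and the output space $V$. Both start at zero. The points $p_i=\nu(\varrho Ux_T^i)/\varrho$ lie in the unit ball of $\R^m$. They are $\delta/2$-separated, because the Jacobian of $\nu$ is at least $\frac12I$ on the ball of radius $\varrho\le\frac12$.

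\paragraph{Step 1: a shallow network of total weight $B$.} Let $b_*^2=\delta^2/(8\log(20NK))$ and
\[
g(p)=\sum_{j\le N}y^j\exp\big(-|p-p_j|^2/(2b_*^2)\big).
\]
Separation gives $|g(p_i)-y^i|\le\frac1{20}$. Let $\omega\sim\mathcal N(0,b_*^{-2}I_m)$ and $Z(\omega)=\sum_jy^je^{-\mathrm i\langle\omega,p_j\rangle}$. Then
\[
g(p)=\E\operatorname{Re}\big(Z(\omega)e^{\mathrm i\langle\omega,p\rangle}\big),\qquad\E|Z(\omega)|^2=\sum_iy^ig(p_i)\le K(K+1)N .
\]
For $t\in[-1,1]$, the function $\chi(t)=\operatorname{Re}(Ze^{\mathrm i|\omega|t})$ satisfies
\[
\chi(t)=\chi(-1)\sigma(1)+\chi'(-1)\sigma(t+1)+\int_{-1}^1\chi''(b)\sigma(t-b)\,db .
\]
Take $t=\langle\omega/|\omega|,p\rangle$. This writes $g$, on the unit ball, as a mixture of neurons $\pm\sigma(\langle w,p\rangle+b)$ with $|w|,|b|\le1$. By Cauchy--Schwarz, the total mass is at most
\[
\E\big[|Z|(1+|\omega|+2|\omega|^2)\big]\le C\sqrt N\,m/b_*^2\le B,
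\]
provided $C_1$ is large enough. Add zero neurons to make the mass exactly $B$.

Sample $M=\lceil CB^2\log B\rceil$ neurons independently from the normalized mixture. Let $g_k$ be $B/M$ times the sum of the first $k$ of them. Each neuron takes values in $[-2,2]$, so Hoeffding's inequality gives
\[
\Pr\big(|g_k(p_i)-\tfrac kMg(p_i)|>\tfrac1{20}\big)\le2e^{-M/(3200B^2)}.
\]
Since $N\le B^2$, a union bound over $i\le N$ and $k\le M$ yields neurons for which
\begin{equation}\label{eq:partial}
|g_k(p_i)|\le K+\tfrac1{10}\quad\text{and}\quad|g_M(p_i)-y^i|\le\tfrac1{10}\qquad\text{for all }i,k.
\end{equation}

\paragraph{Step 2: writing the labels.} Place these neurons in order into $\lceil M/d\rceil$ blocks. The $j$-th one adds $\pm\frac\alpha M\sigma(\langle w_j,\nu(z)\rangle+\varrho b_j)$ to $\mathsf s$. The total cost is at most $\sqrt\eps\,\alpha$.

If $\mathsf s$ did not enter the normalization, its value on sample $i$ after $k$ neurons would be $ag_k(p_i)$. Since $\nu$ is $1$-Lipschitz, each neuron deviates from this by at most $\frac\alpha M|\mathsf s|$. As long as $|\mathsf s|\le a(K+1)$, the accumulated deviation is at most $\alpha a(K+1)=a/20$. By \eqref{eq:partial} and induction over the blocks, the bound $|\mathsf s|\le a(K+1)$ persists. At the end, $|\mathsf s/a-y^i|\le\frac3{20}$, and in particular $\mathsf s>0$.

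\paragraph{Step 3: amplification.} Let $c=A^{1/n}-1$. Apply $n$ blocks with branch $c\,e\,\sigma(\langle e,\nu(z)\rangle)$, at total cost $\sqrt\eps\,nc$. Each block multiplies $\mathsf s$ by $1+c(1+|z|^2)^{-1/2}\le1+c$. Hence $\mathsf s\le aA(K+1)=\varrho$ and $|z|^2\le2\varrho^2$ throughout, so $(1+|z|^2)^{-1/2}\ge1-\varrho^2$. By concavity, each factor is at least $1+c(1-\varrho^2)\ge(1+c)^{1-\varrho^2}$.

The final value of $\langle e,\nu(z)\rangle$ is therefore $A$ times the value of $\mathsf s$ after Step 2, times a factor that is at most $1$ and at least
\[
(1-\varrho^2)A^{-\varrho^2}\ge1-\varrho^2(1+\log A)=1-\frac1{10(K+1)} .
\]
With $\varrho'=aA=\varrho/(K+1)$, we conclude that $|\langle e,\nu(z)\rangle/\varrho'-y^i|\le\frac3{20}+\frac1{10}=\frac14$.

\paragraph{Step 4: decoding.} One block adds $\varrho'G(\langle e,\nu(z)\rangle/\varrho')=\varrho'u_{y^i}$ to $V$. By \eqref{eq:G}, it has $2K-2$ neurons and costs at most $C\sqrt\eps$. The component of $z$ orthogonal to $V$ has norm at most $\sqrt2\varrho\le1$. Lemma~\ref{lem:sat} with $\vartheta=1$ now gives $|h(x^i)-u_{y^i}|\le\eta$ after $C(\log\log A+1/\eta)$ further blocks, each of cost $\sqrt\eps(K+1)$. Adding up blocks and costs proves the theorem. \qed

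\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

The Gaussian width of a bounded subset $\cH$ of a Euclidean space is $\E\sup_{H\in\cH}\langle g,H\rangle$, where $g$ is a standard Gaussian vector. We use three classical results.
\begin{itemize}[leftmargin=14pt]
\item \emph{Sudakov--Fernique} \cite[Chapter 7]{vershynin}. If centered Gaussian processes satisfy $\E(X_a-X_b)^2\le\E(Y_a-Y_b)^2$ for all $a,b$, then $\E\sup X\le\E\sup Y$.
\item \emph{Sudakov's minoration} \cite[Chapter 7]{vershynin}. A set of Gaussian width at most $\kappa$ has a $\xi$-net of cardinality at most $\exp(C\kappa^2/\xi^2)$.
\item \emph{Talagrand's convex hull theorem} \cite[Section 2.1]{talagrand}. If $0\in\cH$ and $\cH$ has Gaussian width at most $\kappa$, there are vectors $t_1=0,t_2,t_3,\dots$ with $|t_k|^2\le C\kappa^2/(1+\log k)$ whose closed convex hull contains $\cH$. Since $t_k\to0$, each $H\in\cH$ equals $\sum_kp_kt_k$ for a probability vector $(p_k)$.
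\end{itemize}
The constants in these statements are absolute.

\paragraph{Step 1: units.} Subtract from each token the sum $\beta_t$ of the constant vectors added to it so far, and let $Z=(z_t)_{t\le T}$ be the resulting state. Write $\nu_t=\nu(z_t+\beta_t)$. A \emph{unit} is a map $\phi$ from states to $[-1,1]^T$ of one of the forms
\[
\phi(Z)_t=\sigma(\langle w,\nu_t\rangle+b)-\sigma(b),\qquad\phi(Z)_t=\sum_{s\le t}\softmax_{s\le t}\big(\langle\nu_s,Q\nu_t\rangle\big)\langle w,\nu_s\rangle,
\]
where $|w|\le1$ and the $\beta_t$ are arbitrary. We may assume $|b|\le1$, since clipping $b$ to $[-1,1]$ does not change $\phi$.

Expand each branch along the columns of $W_2$ and rows of $W_1$, or along the columns of $W_O$ and rows of $W_V$, and move all constants into the $\beta_t$. The network becomes
\[
Z_1=(Ux_t)_{t\le T},\qquad Z_{l+1}=Z_l+F_l(Z_l),\qquad F_l(Z)_t=\sum_{j\in I_l}\alpha_j\,\phi_j(Z)_t\,a_j,
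\]
where $U=\Pi W_0/\sqrt\eps$, $|a_j|\le1$, $\alpha_j\ge0$ and $\sum_j\alpha_j\le R(\theta)/\sqrt\eps$. After multiplying $S$ by a constant, we may assume that $\Fn U$, $\sum_j\alpha_j$ and all the norms $\op Q$ are at most $S$. Each logit equals $S\phi(Z)_T$, where $Z$ is the final state and $\phi$ is a unit of the first form with $b=1$ and $w=w_k/S$.

The map $F_l$ is $c_l$-Lipschitz for the norm $\max_t|z_t|$, with $c_l$ as in \eqref{eq:cl}. For \eqref{eq:mlp2} this is immediate. For \eqref{eq:attn}, move each $\nu_s$ at speed at most one. Each score then moves at speed at most $2\op Q$. The derivative of the attention average is the average of the velocities, plus the covariance of $\nu_s$ with the derivative of its score under the attention weights. Its norm is at most $1+2\op Q$.

\paragraph{Step 2: units have small Gaussian width.} Let $r\ge S$, and let $v^i=(v^i_t)_{t\le T}$, $i\le N$, be tuples of vectors in a Hilbert space. Write $|v^i|^2=\sum_t|v_t^i|^2$. Define
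\[
\cH(v)=\Big\{\big(\phi(\Omega v^i)\,\one\{|v^i|\le r\}\big)_{i\le N}\Big\}\subset\R^{N\times T}.
\]
Here $\Omega$ ranges over linear maps into $\R^d$ with $\Fn\Omega\le r$, applied to each token, and $\phi$ ranges over units with $\op Q\le r$. Equip $\R^{N\times T}$ with the norm $\|H\|_N^2=\frac1N\sum_{i,t}H_{it}^2$. We claim that
\begin{equation}\label{eq:width}
\E\sup_{H\in\cH(v)}\frac1{\sqrt N}\sum_{i,t}g_{it}H_{it}\le\kappa:=Cr^{q_1}
\end{equation}
for an absolute constant $q_1$.

Fix $i$ with $|v^i|\le r$ and put $\bar v^i=(1,v^i)$, so that $|\bar v^i|\le2r$. Let
\[
\omega_t=\sqrt{1+|\beta_t|^2},\qquad\zeta_t=(\Omega v^i_t+\beta_t)/\omega_t,\qquad n_t=\omega_t^{-2}+|\zeta_t|^2 .
\]
Then $\nu_t=\zeta_t/\sqrt{n_t}$. The inequality $1+|\beta|^2\le2(1+|z|^2)(1+|z+\beta|^2)$ gives $n_t\ge1/(4r^4)$. Moreover, $\zeta_t$ is the image of $\bar v^i$ under a linear map that has Frobenius norm at most $2r$ and does not depend on $i$. Consequently, each of the scalars
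\[
b,\qquad n_t,\qquad\langle w,\zeta_t\rangle,\qquad\langle\zeta_s,Q\zeta_t\rangle\qquad(s,t\le T)
\]
has the form $\langle\Xi_k,\bar v^i\otimes\bar v^i\rangle$, where $\Fn{\Xi_k}\le5r^3$ and $\Xi_k$ does not depend on $i$. In particular, these scalars are bounded by $20r^5$.

For each of the two forms, $\phi(\Omega v^i)$ is a fixed function of the scalars, built from products, the map $n\mapsto n^{-1/2}$, and $\sigma$ or the softmax. On the box defined by the bounds above, this function is $Cr^{q_0}$-Lipschitz for an absolute constant $q_0$. By Sudakov--Fernique, the part of $\cH(v)$ of either form has Gaussian width at most
\[
\frac{Cr^{q_0}}{\sqrt N}\sum_k\E\sup_{\Fn\Xi\le5r^3}\Big\langle\Xi,\sum_{i:|v^i|\le r}g_{ik}\,\bar v^i\otimes\bar v^i\Big\rangle\le Cr^{q_0+5}.
\]
Both parts contain $0$, so the width of their union is at most the sum of their widths. This proves \eqref{eq:width}.

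\paragraph{Step 3: an unbiased code for one unit.} For each $v$, fix a sequence $(t_k)$ for $\cH(v)$ as in Talagrand's theorem. Call $m_k=1+\log k$ the \emph{length} of the index $k$. Given $H=\sum_kp_kt_k$, draw $k\ge2$ with probability $p_k/m_k$, draw $k=1$ otherwise, and return $m_kt_k$. The result has mean $H$ and second moment $\sum_kp_km_k\|t_k\|_N^2\le C\kappa^2$. The index has expected length at most $2$.

Let $\hat H$ be the average of $n_0=\lceil C\kappa^2\rceil$ independent draws. It is determined by $v$ and the $n_0$ indices, and
\begin{equation}\label{eq:code}
\E\hat H=H,\qquad\E\|\hat H\|_N^2\le\|H\|_N^2+1\le T+1 .
\end{equation}
Since $\sum_ke^{-2m_k}<\frac12$, the number of finite sequences of indices with total length at most $B$ is at most
\begin{equation}\label{eq:count}
e^{2B}\sum_{j\ge0}\Big(\sum_ke^{-2m_k}\Big)^j\le2e^{2B}.
\end{equation}

\paragraph{Step 4: encoding the network.} Fix the inputs $x^1,\dots,x^N$, a network in the class, and $\xi\in(0,1)$. Put $r=S/\xi$ and $M=S\Lambda^2/\xi^2$. Split the units into copies so that $M\alpha_j\le1$ for all $j$. We maintain vectors $v^i$ and a linear map $\Omega$, starting from $v^i=x^i$ and $\Omega=U$. Let $\Omega_l$ be the value of $\Omega$ at the start of sub-block $l$, extended by zero on coordinates appended later, and put $\hat Z_l^i=\Omega_lv^i$.

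We go through the units in order. For $j\in I_l$, let
\[
H_j=\big(\phi_j(\hat Z_l^i)\,\one\{|v^i|\le r\}\big)_{i\le N}
\]
if $\Fn{\Omega_l}\le r$, and let $H_j=0$ otherwise. In both cases $H_j\in\cH(v)$ for the current $v$. Draw an independent Bernoulli variable $\chi_j$ with mean $M\alpha_j$. If $\chi_j=1$, we do three things:
\begin{itemize}[leftmargin=14pt]
\item draw $\hat H_j$ as in Step 3 and append its $n_0$ indices to a message;
\item append the coordinate $(\hat H_j)_{it}/\sqrt M$ to each $v^i_t$;
\item append the column $a_j/\sqrt M$ to $\Omega$.
\end{itemize}
The set $\cH(v)$ depends on $v$ but not on the network. By induction, \emph{the inputs and the message determine the final $v$}. The map $\Omega$ is never encoded.

Call the sample $i$ \emph{good} if $|v^i|\le r$ and $\Fn\Omega\le r$ at the end, and hence throughout. By \eqref{eq:code}, the final values satisfy $\E\Fn\Omega^2\le S^2+S$ and $\frac1N\sum_i\E|v^i|^2\le T+(T+1)S$. By Markov's inequality, the expected fraction of samples that are not good is at most $C\xi^2$.

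Define
\[
(D_j^i)_t=\big(\chi_j(\hat H_j)_{it}/M-\alpha_j(H_j)_{it}\big)a_j .
\]
For each $i$, these are martingale differences in $j$. Let $D_*^i$ be the largest Euclidean norm of their partial sums. Doob's inequality and \eqref{eq:code} give
\[
\frac1N\sum_i\E(D_*^i)^2\le4\sum_j\frac{\alpha_j(T+1)}M\le\frac{4(T+1)\xi^2}{\Lambda^2}.
\]
For a good sample, $\hat Z^i_{l+1}=\hat Z^i_l+F_l(\hat Z^i_l)+\sum_{j\in I_l}D^i_j$. Let $e^i_l$ be the largest distance between corresponding tokens of $\hat Z_l^i$ and of the true state $Z_l^i$. Then $e_1^i=0$ and $e^i_{l+1}\le D^i_*+\sum_{k\le l}c_ke^i_k$. By induction,
\[
e^i_{l+1}\le D_*^i\prod_{k\le l}(1+c_k)\le\Lambda D_*^i .
\]
Let $e^i$ be the final error if $i$ is good, and $e^i=2$ otherwise. We have shown that $\E\frac1N\sum_ie^i\le C\xi$. The expected length of the message is at most $2n_0MS$. By Markov's inequality, some outcome has both $\frac1N\sum_ie^i\le3C\xi$ and a message of length at most $6n_0MS$.

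\paragraph{Step 5: covering.} Fix such an outcome, with final values $v$ and $\Omega$. Consider a logit $S\phi(Z)_T$. Let $H\in\cH(v)$ be the element defined by $\phi$ and $\Omega$, or $H=0$ if $\Fn\Omega>r$. Since $\phi$ is $1$-Lipschitz and bounded by one, the logit of sample $i$ is within $Se^i$ of $SH_{iT}$. By \eqref{eq:width} and Sudakov's minoration, $\cH(v)$ has a $\xi$-net of cardinality at most $\exp(C\kappa^2/\xi^2)$.

Now let the message range over all sequences of length at most $6n_0MS$, and choose one net element for each of the $K$ logits. By \eqref{eq:count}, this covers the logits of the whole class, in empirical $L^1$ distance and at radius $CS\xi$, by $\mathcal N$ elements, where
\[
\log\mathcal N\le Cn_0MS+C\kappa^2/\xi^2\le C\Lambda^2(S/\xi)^{q_2}
\]
for an absolute constant $q_2\ge2$. By symmetrization and the Rademacher bound for a finite class, the quantity in the theorem is at most
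\[
CS\xi+C\sqrt{\Lambda^2(S/\xi)^{q_2}/N}.
\]
If $\Lambda^2\ge N$, there is nothing to prove. Otherwise, take $q=q_2+2$ and $\xi=(\Lambda^2/N)^{1/q}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $u=\log N/(2L)$, which is at most $u_0=1/(2c_0)$. Then $\rho=\rho(N,L)=L(e^u-1)$ lies between $\frac12\log N$ and $\frac12e^{u_0}\log N$.

\paragraph{Step 1: upper bounds.} Fix $\eta,\zeta\in(0,1)$ and an integer $m>12/c_0$. Let $U$ be $m^{-1/2}$ times the projection onto the first $m$ coordinates, and let $\delta=N^{-3/m}$. By Assumption~\ref{ass:data}, the separation required in Theorem~\ref{thm:upper} fails with probability $O(N^2\delta^m)=o(1)$. We have $A=N^{1/2+6/m+o(1)}$. Assumption~\ref{ass:size} gives $A^2\log A/d=o(L)$ and $\log\log A=o(L)$, so we may take $n=(1-o(1))L$. Then
\[
n(A^{1/n}-1)\le L\big(e^{u(1+12/m+o(1))}-1\big)\le(1+C'/m+o(1))\rho,
\]
where $C'$ depends only on $c_0$. Take $m$ large and $w_k=s^*u_k$. With probability tending to one, we obtain a network with
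\begin{equation}\label{eq:ub}
\NC_N\le\eta,\qquad J_N\le\Fnc+C\eta,\qquad R\le(1+\zeta)\sqrt\eps\,\rho .
\end{equation}
The network of Lemma~\ref{lem:pop} has fixed cost and $\lambda\to0$. By the law of large numbers, its objective is at most $\Fpop+C\eta+o(1)$. Since $\eta$ and $\zeta$ are arbitrary,
\begin{equation}\label{eq:ub2}
\inf\cL_N\le\min\{\Fnc+\tau,\Fpop\}+o(1).
\end{equation}

\paragraph{Step 2: cheaper networks generalize.} For $\zeta\in(0,1)$, let $\Theta_\zeta$ be the class of networks with $R\le(1-\zeta)\sqrt\eps\rho$. For a ResNet, $\sum_lc_l\le R/\sqrt\eps$. The inequality of arithmetic and geometric means, together with $1-e^{-u}\ge u/(1+u)$, gives on $\Theta_\zeta$
\[
\log\Lambda(\theta)\le L\log\big(1+(1-\zeta)(e^u-1)\big)=Lu+L\log\big(1-\zeta(1-e^{-u})\big)\le\Big(1-\frac\zeta{1+u_0}\Big)\frac{\log N}2 .
\]
For a transformer, we use $1+a(1+b)\le e^{a+b}$ for $a,b\ge0$, and $2\gamma\le1/\sqrt\eps$. These give $\log\Lambda(\theta)\le R/\sqrt\eps$. On $\Theta_\zeta$ this is at most $(1-\zeta+o(1))\frac12\log N$, because $u\to0$.

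In both cases, $\Lambda^2/N$ is at most a negative power of $N$, while $S=O(\log N)$. By Theorem~\ref{thm:gen}, the feature maps of $\Theta_\zeta$ form a uniformly convergent class. By Lemma~\ref{lem:uc}, with probability tending to one, no network in $\Theta_\zeta$ has $\NC_N\le\eta$ when $\eta<e^*/(2\sqrt K)$. Together with \eqref{eq:ub}, this proves (iii).

\paragraph{Step 3: comparison.} By Lemma~\ref{lem:ufm}(a), $J_N\ge\Fnc-o(1)$ uniformly over all networks. Combining this with Lemma~\ref{lem:uc}, we get
\begin{equation}\label{eq:lb}
\inf_{\theta\in\Theta_\zeta}\cL_N\ge\Fpop-o(1),\qquad\inf_{\theta\notin\Theta_\zeta}\cL_N\ge\Fnc+(1-\zeta)\lambda\sqrt\eps\rho-o(1).
\end{equation}
Since $\zeta$ is arbitrary, \eqref{eq:ub2} and \eqref{eq:lb} give the limit of $\inf\cL_N$. Now let $\theta_N$ be asymptotically optimal.

If $\tau=0$, then $J_N\le\cL_N\le\Fnc+o(1)$. If $0<\tau<\Delta$, then \eqref{eq:ub2} and \eqref{eq:lb} show that $\theta_N\notin\Theta_\zeta$ with probability tending to one. Hence $J_N=\cL_N-\lambda R\le\Fnc+\zeta\tau+o(1)$ for every $\zeta$. In both cases $J_N\to\Fnc$, and Lemma~\ref{lem:ufm}(a) gives (i).

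If $\tau>\Delta$, choose $\zeta$ with $(1-\zeta)\tau>\Delta$. By \eqref{eq:ub2} and \eqref{eq:lb}, $\theta_N\in\Theta_\zeta$ with probability tending to one, and $J_N\le\Fpop+o(1)$. Lemma~\ref{lem:uc} gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

In this proof, constants may also depend on $d$, $\lambda$ and the bound on the density.

\paragraph{Step 1: the cost of a program.} In normalized coordinates, the branch of \eqref{eq:mlp1} is $\Pi\sigma(W_1\nu+b_1)/\sqrt\eps$. For $a\in\one^\perp$, the vector $a+|a|\one$ has nonnegative entries. Hence, for such $a$ and for any matrix $H$ with range in $\one^\perp$,
\[
a\,\sigma(\langle w,\nu\rangle+b)=\Pi\sigma\big((a+|a|\one)(\langle w,\nu\rangle+b)\big),\qquad H\nu=\Pi\sigma(H\nu+\op H\one).
\]
So one block implements a neuron at cost $C|a|^2|w|^2$, or a linear map at cost $C\op H^2$.

We use programs with two kinds of instructions. A \emph{shear} is an update $z\leftarrow z+a\sigma(\langle w,z\rangle+b)$ with $a\perp w$, and its length is $|a||w|$. A \emph{dilation} multiplies one register by some $c>0$, and its length is $|\log c|$. For every $k$, an instruction is exactly the composition of $k$ equal instructions of the same kind, each with $1/k$ of its length. The intermediate states lie on the segment between the two endpoints.

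Consider a program with at most $L/2$ instructions of total length $\Sigma$, whose initial affine map has a linear part of norm at most $C$. Given $\eta\le\frac14$ and $D\ge1$, put $\Sigma'=\Sigma+\log(DL)+1/\eta$, and assume $\Sigma'=o(L)$. Split the instructions into pieces of length at most $\vartheta\le1$. This creates at most $\Sigma/\vartheta$ additional blocks. The branch of each piece has Lipschitz constant at most twice its length. So we may take $\Lambda=e^{2\Sigma}$, and the pieces cost at most $C\vartheta\Sigma$ in total.

Apply Lemma~\ref{lem:sim} with $s=\eta e^{-2\Sigma}/(D^2L)$. The embedding costs at most $C/L^2$. Saturation takes at most $C\Sigma'/\vartheta$ blocks, each of cost $C\vartheta^2$. If $\vartheta$ is a sufficiently large constant times $\Sigma'/L$, then at most $L$ blocks are used. We obtain an $L$-RN1 that satisfies the conclusion of Lemma~\ref{lem:sim} and has
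\begin{equation}\label{eq:cost1}
R\le C\Sigma'^2/L .
\end{equation}

\paragraph{Step 2: proof of (i).} Fix $\eta\le\frac14$. Put
\[
n_1=\min(\lfloor L/16\rfloor,N),\qquad B=\lceil N/(\eta n_1)\rceil,\qquad n=n_1B,\qquad\delta=\eta/n .
\]
Then $N/\eta\le n\le2N/\eta$. Let $\mathsf t\in[0,1]$ be the first coordinate of $x$, mapped affinely from $[-1,1]$. Divide $[0,1]$ into $n$ equal cells, grouped into $n_1$ buckets of $B$ consecutive cells. Call a sample \emph{good} if it is alone in its cell and at distance at least $\delta$ from both ends of the cell. Since the density is bounded, the expected fraction of samples that are not good is at most $C\eta$. Give each cell the label of its good sample, or the label $1$ if it has none.

Let $Q=16K$. For a bucket with labels $k_1,\dots,k_B$, define
\[
a_0=0,\quad a_b=k_b+a_{b-1}/Q,\qquad\qquad c_{B+1}=0,\quad c_b=a_b+c_{b+1}/Q .
\]
All these numbers lie in $[0,2K]$, so $a_b,c_b\in[k_b,k_b+\frac14]$ for $1\le b\le B$. The code of the bucket is $c_1$.

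The program uses $V$ and five registers $\mathsf t,\mathsf p,\mathsf c,\mathsf a,\mathsf o$. All of them except $\mathsf t$ start at zero. Indicators are implemented by pairs of shears, through the identity
\begin{equation}\label{eq:gate}
\sigma(t)-\sigma(t-v)=v\,\one\{t>0\}\qquad\text{for }|t|\ge\delta,\ 0\le v\le\delta .
\end{equation}
We describe the program on good samples.

\emph{Lookup.} We load the left endpoint of the bucket into $\mathsf p$ and its code into $\mathsf c$. Each of these is a step function of $\mathsf t$ with at most $n_1-1$ jumps, all of size at most $K+1$. By \eqref{eq:gate} with $v=\delta$, we can write $\delta/n_1$ times such a function with at most $2n_1-1$ shears of total length $O(1)$. We then dilate the register by $n_1/\delta$.

\emph{Extraction.} Let $g$ be the function \eqref{eq:G} with $u_k$ replaced by $k$, and let $\delta'=\delta/(K+1)$. For $b=1,\dots,B$, perform
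\begin{gather*}
\mathsf a\leftarrow\mathsf a/Q,\qquad\mathsf a\leftarrow\mathsf a+g(\mathsf c),\qquad\mathsf c\leftarrow\mathsf c-\sigma(\mathsf a),\qquad\mathsf c\leftarrow Q\mathsf c,\\
\mathsf o\leftarrow\mathsf o+\delta'\mathsf a\,\big(\one\{\mathsf t-\mathsf p>\tfrac{b-1}n\}-\one\{\mathsf t-\mathsf p>\tfrac bn\}\big).
\end{gather*}
The first line maps $(\mathsf c,\mathsf a)=(c_b,a_{b-1})$ to $(c_{b+1},a_b)$. The second line consists of four shears, by \eqref{eq:gate} with $v=\delta'\mathsf a\le\delta$. Each round has $O(1)$ instructions and length $O(1)$. At the end, $\mathsf o=\delta'a_b$, where $b$ is the position of the sample's cell within its bucket.

\emph{Output.} We dilate $\mathsf o$ by $1/\delta'$ and add $G(\mathsf o)=u_y$ to $V$.

On good samples, all states are bounded by a constant $D$. For fixed $\eta$ we have $B=O(1+N/L)$, which is $o(\sqrt L)$ by hypothesis. The program has $4n_1+O(B)\le L/2$ instructions and total length $O(B+\log N)=o(\sqrt L)$. By \eqref{eq:cost1}, some network with $R\to0$ satisfies $|h-u_y|\le5\eta$ on all good samples. With $w_k=s^*u_k$, this gives
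\[
\E\max(\inf\cL_N-\Fnc,0)\le C\eta+o(1).
\]
Since $\eta$ is arbitrary, every asymptotically optimal sequence has $J_N\le\Fnc+o(1)$. Lemma~\ref{lem:ufm}(a) gives (i).

\paragraph{Step 3: proof of (ii).} For $T=1$, the program in the proof of Lemma~\ref{lem:pop} is a fixed list of shears on $d_0+K+1$ registers. By \eqref{eq:cost1}, it can be realized with $R\to0$. The resulting network does not depend on the sample, so $J_N-J\to0$ for it. Hence $\inf\cL_N\le\Fpop+o(1)$. An asymptotically optimal sequence therefore has $J_N\le\Fpop+o(1)$, and it has $R\le C$ with probability tending to one. By Lemma~\ref{lem:uc}, it suffices to show that the class $\{R\le C\}$ is uniformly convergent. Fix $S$ and $\psi$, and let constants depend on $S$.

After we subtract constants as in Appendix~\ref{app:gen}, a network in this class has the form
\[
z_1=Ux,\qquad z_{l+1}=z_l+\Pi\big[\sigma(H_l\nu(z_l+\beta_l)+b_l)-\sigma(b_l)\big],\qquad f=W\nu(z_{L+1}+\beta_{L+1}),
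\]
where $\Fn U^2+\sum_l\Fn{H_l}^2\le C$. By Cauchy--Schwarz, $\sum_l\op{H_l}\le C\sqrt L$, and so $|z_l|\le C\sqrt L$. Clipping the entries of $b_l$ to $[-C,C]$ does not change the function.

Let $P=\exp(C'\sqrt L)$. Replace each $\beta_l$ of norm greater than $P$ by $P\beta_l/|\beta_l|$. By \eqref{eq:far}, this changes $\nu(z_l+\beta_l)$ by at most $C\sqrt L/P$. Then round all entries of $U,H_l,b_l,\beta_l,W$ to multiples of $1/P$. Along the original trajectory, each branch changes by at most $C\sqrt L/P$. The Lipschitz constants of the new branches sum to at most $C\sqrt L$. So the logits change by at most $CL^{3/2}e^{C\sqrt L}/P$, uniformly in $x$. This tends to zero if $C'$ is large enough.

There are at most $(CP^2)^{CL}\le\exp(CL^{3/2})$ rounded networks. Hoeffding's inequality and a union bound give
\[
\E\sup\big|(\E_N-\E)\psi\big|\le o(1)+C\sqrt{L^{3/2}/N},
\]
which tends to zero when $L/N^{2/3}\to0$. \qed

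\end{document}
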